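# CLOSED-FORM MAXIMAL DUAL-FEASIBLE FUNCTIONS THAT ATTAIN THE GILMORE–GOMORY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximal dual-feasible functions with explicit formulas provide fast bounds and cuts in integer programming. Rietz, Alves and Valério de Carvalho suggested reading such functions off the dual solutions of the cutting stock problem, and obtained one family from one small instance. We show that this approach works for every instance. For each number $m$ of item types, we construct a single parametric family of maximal staircase functions that reproduces every basic optimal dual solution, whatever the roll length, the sizes and the demands.

We also bound the length of such formulas. They may use sums, constant multiples, rounding, maxima, minima and case distinctions, and only the outcomes of tests may be reused. The worst-case length needed by a maximal function that attains the linear programming bound lies between $2^{\Omega(m)}$ and $2^{O(m\log\log m)}$. By contrast, compositions of seven standard families need unbounded depth already for six item types.

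**Keywords:** Integer programming, dual-feasible functions, superadditive duality, flatness.

## 1. INTRODUCTION

A function $f:[0,1]\to[0,1]$ is a *dual-feasible function (DFF)* if $\sum_i f(x_i)\le 1$ for all finite families of nonnegative numbers with $\sum_i x_i\le 1$. It is *maximal* (an MDFF) if no other DFF dominates it. Every MDFF is superadditive [Alves *et al.*, 2016, Theorem 2.1]. Conversely, by [Rietz *et al.*, 2010], a nonnegative function is an MDFF if $f(0)=0$, if $f(x)+f(1-x)=1$ for all $x$, and if

$$f(x_1)+f(x_2)+f(x_3)\le 1\quad\text{whenever } 0<x_1\le x_2\le x_3,\ x_1+x_2+x_3=1. \tag{1}$$

An instance $E=(m;L;\mathbf l;\mathbf b)$ of the cutting stock problem has a roll length $L$, sizes $\ell_1,\dots,\ell_m\le L$ and demands $b_1,\dots,b_m$, all positive integers. A *pattern* is a vector $\mathbf a\in\mathbb Z^m_+$ with $\mathbf l^T\mathbf a\le L$. By duality, the bound of [Gilmore and Gomory, 1961] is

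$$z_{LP}=\max\{\mathbf b^T\mathbf d:\ \mathbf d\ge 0,\ \mathbf d^T\mathbf a\le 1\text{ for all patterns }\mathbf a\}. \tag{2}$$

Every DFF $f$ gives a feasible solution $d_i=f(\ell_i/L)$. We say that $f$ *attains* $z_{LP}$ if this solution is optimal.

In [Rietz *et al.*, 2011], the authors proposed to go in the opposite direction: solve (2), extend the solution to a maximal staircase function, and describe that function by a formula with parameters. They did this for one instance with $L=9$. A maximal extension always exists, but its number of steps cannot be bounded in terms of $m$. The question is therefore whether a formula whose length does not grow with the data can always be found.

To make this precise, an *expression* is built from variables and real constants by addition, multiplication by a constant, $\lfloor\cdot\rfloor$, $\max$, $\min$, and case distinctions "$E_1$ if test $j$ holds, else $E_2$". A *formula* is a list of tests "$E\ge0$" followed by a final expression, where each expression may refer to earlier tests. Its *length* is the total number of variables, constants and operations written down. A numerical subexpression is counted each time it occurs.

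The standard families, recalled in Section 5, have formulas of constant length. Remainders modulo a variable quantity are excluded, since they would allow any finite table to be stored in two constants.

**Theorem 1:** *For every $m$ there is a family $\mathcal M_m$ of staircase MDFFs, all given by one formula of length $m^{O(m)}$ up to the values of its constants, with the following property. For every instance with $m$ item types and every rational feasible solution $\mathbf d$ of (2), some $f\in\mathcal M_m$ satisfies $f(\ell_i/L)\ge d_i$ for all $i$. Equality holds if $\mathbf d$ is optimal. For fixed $m$, the parameters of $f$ can be computed from the instance and $\mathbf d$ in polynomial time.*

**Theorem 2:** *Let $\Lambda(m)$ be the least number such that, for every instance with at most $m$ item types, $z_{LP}$ is attained by an MDFF with a formula of length at most $\Lambda(m)$. Then*
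$$2^{\Omega(m)}\le\Lambda(m)\le 2^{O(m\log\log m)}.$$

Both bounds are unconditional. The difficulty comes from superadditivity: without it, a table of the $m$ dual values would do. The upper bound extends to optimal superadditive dual functions of bounded mixed-integer programs (Section 3).

The closest earlier results concern integer programming duality [Wolsey, 1981]. Value functions of integer programs have closed forms [Blair and Jeroslow, 1982], and parametric programs in fixed dimension reduce to polynomially many cases [Eisenbrand and Shmonin, 2008]. The size of these descriptions depends on the data. Section 5 shows that this is unavoidable for the value function even when $m=2$. In [Cook *et al.*, 1987], the absence of integer points in a polytope is certified by a number of cuts that depends only on the dimension. That certificate does not give an explicit dual function.

Our recursion over flat directions follows that paper and [Lenstra, 1983]. Maximizing a minimum of bounds over an integer argument is the idea of monoidal strengthening [Balas and Jeroslow, 1980]. The additional step here is a truncation that preserves superadditivity and leaves only boundedly many integers to be tried.

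## 2. NEW MAXIMAL DUAL-FEASIBLE FUNCTIONS

A *tent of width* $w>0$ is a function
$$T(y,t)=\min\{P(y)+rt,\ Q(y)-st\},\qquad y\in\mathbb R^q,\ t\in\mathbb R,$$
where $P,Q$ are linear forms and $r,s>0$. With it we associate
$$Z=\frac{sP+rQ}{r+s},\qquad Y=Z-\frac{rsw}{r+s},\qquad \tau=\frac{Q-P-sw}{r+s}.$$
Then $T(y,t)\le Z(y)$. The tent takes the value $Y(y)$ at $t=\tau(y)$ and at $t=\tau(y)+w$, and

$$T(y,t)>Y(y)\iff \tau(y)<t<\tau(y)+w. \tag{3}$$

We use the flatness theorem [Kannan and Lovász, 1988]. There are integers $w_n=O(n^2)$, with $w_1=1$, such that every nonempty bounded open convex set in $\mathbb R^n$ without integer points is mapped by some primitive integer linear form onto an interval of length at most $w_n$.

Let $\mathcal F_0(q)$ be the set of linear forms on $\mathbb R^q$. A member of $\mathcal F_n(q)$ is obtained from a tent $T$ of width $w=w_n$ and functions $F_1,\dots,F_w\in\mathcal F_{n-1}(q+1)$ by setting

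$$G=\min\{T,F_1,\dots,F_w\},\qquad F(y)=\max\Big\{Y(y),\ \max_{1\le i\le w}G\big(y,\lfloor\tau(y)\rfloor+i\big)\Big\}. \tag{4}$$

Now take $F\in\mathcal F_m(1)$ such that $F(1)\ge1$ and the variable $x$ has a nonnegative coefficient in every chosen linear form. The family $\mathcal M_m$ consists of the resulting functions

$$f(x)=\begin{cases}h(x)&\text{if }x<1/2,\\ 1/2&\text{if }x=1/2,\\ 1-h(1-x)&\text{if }x>1/2,\end{cases}\qquad\text{where } h(x)=\frac{\lfloor F(x)\rfloor}{\lfloor F(1)\rfloor}. \tag{5}$$

**Example:** For integers $\alpha\ge1$ and $\beta\ge2$, put $\gamma=\beta+\lceil\alpha(\beta-1)/2\rceil$ and $\delta=(\alpha+2)(\gamma+1-\beta)-1$. Take $m=1$, $T(x,t)=\min\{\beta t,\ \delta x-(\gamma-\beta)t\}$ and $F_1(x,t)=\beta t$. Then $F(x)=\max_{p\in\mathbb Z}T(x,p)$, and
$$\lfloor F(x)\rfloor=\beta\lfloor\delta x/\gamma\rfloor+\max\{0,\ (\lfloor\delta x\rfloor\bmod\gamma)+\beta-\gamma\}.$$
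Unless $(\alpha,\beta)=(1,2)$, we have $\lfloor F(1)\rfloor=\alpha\beta$, and (5) is the function of [Rietz *et al.*, 2011]. Those functions thus belong to the first level of our construction.

**Lemma 1:** *Let $G$ be superadditive on $\mathbb R^q\times\mathbb Z^k$. Suppose that $G(y,p)\le Z(y)$, $Y(y)\le Z(y)$ and $Y(y+y')\ge Y(y)+Z(y')$ for all arguments. Then the following function is superadditive:*
$$F(y)=\max\Big\{Y(y),\ \sup_{p\in\mathbb Z^k}G(y,p)\Big\}. \tag{6}$$

*Proof:* The supremum is superadditive in $y$. This settles the case in which it equals $F$ at both $y$ and $y'$. Otherwise we may assume $F(y)=Y(y)$. Since $F\le Z$, we get $F(y+y')\ge Y(y)+Z(y')\ge F(y)+F(y')$. ∎

**Assertion 1:** *Every member of $\mathcal F_n(q)$ is superadditive. If $F$ is any superadditive function with $F\ge0$ on $[0,1]$ and $F(1)\ge1$, then (5) is a staircase MDFF with $f\ge h$. In particular, all members of $\mathcal M_m$ are staircase MDFFs.*

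*Proof:* By (3), every integer $p$ with $G(y,p)>Y(y)$ is among those tried in (4). Hence (4) coincides with (6) for $k=1$. As $Z$ is linear and $Z-Y$ is a positive constant, Lemma 1 and induction give superadditivity.

Under the stated conditions on $F$, the function $h$ is superadditive and nondecreasing, takes finitely many values, and has $h(0)=0$ and $h(1)=1$. Thus $h(x)+h(1-x)\le1$, which gives $f\ge h$. In (1) we have $x_2<1/2$, and there are three cases:

1. If $x_3<1/2$, the sum is at most $h(1)=1$.
2. If $x_3=1/2$, it is at most $h(1/2)+1/2\le1$.
3. If $x_3>1/2$, it is at most $h(1-x_3)+f(x_3)=1$.

So $f$ is an MDFF. This symmetrization is the one of [Clautiaux *et al.*, 2010]. Finally, taking $p=0$ at every level of (6) shows that the sign condition defining $\mathcal M_m$ implies $F\ge0$ on $[0,1]$. ∎

We now show that the family is rich enough. Call $\Phi:\mathbb R^q\times\mathbb R^n\to\mathbb R$ *admissible* if it is concave and positively homogeneous, and $\Phi(0,a)<0$ for $a\ne0$. The upper level sets of each $\Phi(y,\cdot)$ are then compact.

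Fix $y_0$ and $z$ such that
$$K=\{a\in\mathbb R^n:\Phi(y_0,a)>z\}$$
contains no integer point. A *certificate* for $(\Phi,y_0,z)$ is a superadditive function $F$ with
$$F(y_0)\le z,\qquad F(y)\ge\Phi(y,a)\quad\text{for all }y\in\mathbb R^q,\ a\in\mathbb Z^n.$$
Recall that a finite, concave, positively homogeneous function has a *supporting form* at each point: a linear form that equals it there and dominates it everywhere.

**Lemma 2:** *Let $K\neq\emptyset$, and let $u\ne0$ be a linear form such that $u(K)$ has length at most $w$. Then some tent of width $w$ satisfies*
$$T(y,u(a))\ge\Phi(y,a)\ \text{ for all }y,a,\qquad \{t:T(y_0,t)>z\}=u(K),\qquad Y(y_0)\le z.$$

*Proof:* The function $g(y,t)=\max\{\Phi(y,a):u(a)=t\}$ is finite, concave and positively homogeneous. The set where $g(y_0,\cdot)>z$ is the open interval $u(K)=(t_1,t_2)$.

Take supporting forms of $g$ at $(y_0,t_1)$ and $(y_0,t_2)$. They equal $z$ at these points and exceed $z$ inside the interval. Their slopes in $t$ are therefore positive and negative, respectively, and their minimum is a tent with the first two properties. If $Y(y_0)>z$, then $u(K)$ would contain the closed interval $[\tau(y_0),\tau(y_0)+w]$, which is impossible. ∎

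**Assertion 2:** *If $\Phi$ is admissible and $K$ has no integer point, then $\mathcal F_n(q)$ contains a certificate.*

*Proof:* We use induction on $n$. If $K=\emptyset$, as happens for $n=0$, a supporting form $\lambda$ of $\max_a\Phi(y,a)$ at $y_0$ is a certificate. Every linear form belongs to $\mathcal F_n(q)$, as one sees by taking $T=\lambda-|t|$ and $F_j=\lambda$.

Otherwise, the flatness theorem gives a primitive integer form $u$ for which $u(K)$ has length at most $w=w_n$. After a unimodular change of variables, $a=(p,a')$ with $p=u(a)$. Take the tent of Lemma 2, and choose integers $p_1,\dots,p_w$ that include all integers of $u(K)$.

Regarded as a function of $((y,p),a')$, $\Phi$ is again admissible. By induction there is a certificate $F_j\in\mathcal F_{n-1}(q+1)$ for $(\Phi,(y_0,p_j),z)$. Define $F$ by (4).

For integer $a=(p,a')$, equation (6) gives $F(y)\ge G(y,p)\ge\Phi(y,a)$. At $y_0$ we have $Y(y_0)\le z$ and $G(y_0,p_j)\le F_j(y_0,p_j)\le z$. For all other integers $p$ we have $G(y_0,p)\le T(y_0,p)\le z$. Hence $F(y_0)\le z$. ∎

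*Proof of Theorem 1:* We may assume $\mathbf d\neq0$. Write $\mathbf d=\mathbf c/k$ with $\mathbf c$ integer and $k$ a positive integer, so that $0\le c_i\le k$. Define

$$\nu(x,\mathbf a)=\max\{0,\ \mathbf l^T\mathbf a-Lx,\ -a_1,\dots,-a_m\},\qquad \Phi(x,\mathbf a)=\mathbf c^T\mathbf a-k(m+2)L\,\nu(x,\mathbf a). \tag{7}$$

Since $\mathbf a+\nu\mathbf 1\ge0$, we have $\mathbf c^T\mathbf a\le k\,\mathbf l^T(\mathbf a+\nu\mathbf 1)\le k(Lx+\nu+mL\nu)$. Therefore
$$\Phi(x,\mathbf a)\le k\big(Lx-(2L-1)\nu(x,\mathbf a)\big).$$
As $\nu(0,\mathbf a)>0$ for $\mathbf a\ne0$, the function $\Phi$ is admissible. A pattern has $\Phi(1,\mathbf a)=\mathbf c^T\mathbf a\le k$. Any other integer vector has $\nu(1,\mathbf a)\ge1$, and so $\Phi(1,\mathbf a)\le0$.

Assertion 2 therefore gives a certificate $F$ for $(\Phi,1,k)$. All linear forms chosen in its construction support functions that are nondecreasing in $x$, so their coefficients of $x$ are nonnegative.

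Any certificate satisfies $F(x)\ge\Phi(x,0)=0$ for $x\geq 0$, and $F(\ell_i/L)\ge\Phi(\ell_i/L,\mathbf e_i)=c_i$. Hence $1\le F(1)\le k$, and (5) gives $f(\ell_i/L)\ge c_i/k=d_i$. If $\mathbf d$ is optimal, equality follows from $\mathbf b>0$.

For the length, suppose the arguments of (4) are expressions of total length $A$. Then (4) has $w_n^2$ subformulas of the next level, each with arguments of total length $O(A)$, and $O(w_n^2A)$ further symbols. The total is $2^{O(m)}\prod_{n\le m}w_n^2=m^{O(m)}$.

For fixed $m$, the recursion has a bounded number of steps. Each needs linear programming, a Hermite normal form, and a direction of minimum lattice width of a rational polytope. The last is found in polynomial time by the algorithm of [Lenstra, 1983]. ∎

## 3. SHORTER FORMULAS

To shorten the formulas, we treat several integer coordinates at once. Throughout, $C$ denotes absolute constants.

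We use Theorem 3 of [Reis and Rothvoss, 2023] in the following form. Let $B\subset\mathbb R^n$ be a convex body, and let $\mu$ be the least number with $\mathbb Z^n+\mu B=\mathbb R^n$. Then there are $k\ge1$ and a linear map $\pi:\mathbb R^n\to\mathbb R^k$ with $\pi(\mathbb Z^n)=\mathbb Z^k$ and $\operatorname{vol}\pi(\mu B)\le(C\log^3 2n)^k$.

**Assertion 3:** *If $n\geq 1$, $\Phi$ is admissible and $K$ has no integer point, then some certificate has a formula of length at most $q\,(C\log^6 2n)^n$.*

*Proof:* We use induction on $n$. If $K=\emptyset$, which includes the case $n=0$ at the end of the recursion, a linear form suffices. Otherwise apply the cited theorem to the closure $B$ of $K$. We have $\mu\ge1$, because for $\mu<1$ a translate of $\mu B$ would lie in $K$ and contain an integer point.

Let $\|\cdot\|$ be the norm with unit ball $D=\pi(\mu B)-\pi(\mu B)$. By [Rogers and Shephard, 1957], $\operatorname{vol}D\le4^k\operatorname{vol}\pi(\mu B)$. This norm has three further properties:

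- The set $\pi(K)$ has diameter at most 1.
- Every point of $\mathbb R^k$ is within distance 1 of $\mathbb Z^k$.
- A ball of radius $R$ contains at most $(R+1)^k\operatorname{vol}D$ integer points, since $D$ contains a fundamental domain of $\mathbb Z^k$.

*The certificate.* Let $U$ be a $1/2$-net of the dual unit sphere with $|U|\le5^k$. Then $\|t\|/2\le\max_{u\in U}|u(t)|\le\|t\|$. For each $u\in U$, apply Lemma 2 to $u\circ\pi$ with $w=1$. This gives $T_u,Z_u,Y_u,\tau_u$.

Let $J$ be the set of $p\in\mathbb Z^k$ with $T_u(y_0,u(p))>z$ for all $u$. It lies within distance 2 of any point of $\pi(K)$, so $|J|\le3^k\operatorname{vol}D$. After a unimodular change of variables, $a=(p,a')$ with $p=\pi(a)$. For each $j\in J$, induction gives a certificate $F_j$ for $(\Phi,(y_0,j),z)$. Define $F$ by (6), with
$$G(y,p)=\min\Big\{\min_{u\in U}T_u(y,u(p)),\ \min_{j\in J}F_j(y,p)\Big\},\qquad Z=\min_uZ_u,\qquad Y=\min\{Z,\max_uY_u\}.$$

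Lemma 1 applies, because $Z$ is superadditive and $Y_u(y+y')=Y_u(y)+Z_u(y')$. As in Assertion 2, $F$ dominates $\Phi$ at integer points and $F(y_0)\le z$.

*Locating the relevant integer points.* Call $p$ *relevant* for $y$ if $G(y,p)>Y(y)$. In that case $Y(y)<Z(y)$, so $Y(y)=\max_uY_u(y)$. By (3), $|u(p)-\tau_u(y)|\le1$ for all $u$. Thus $\rho(t)=\max_u|u(t)-\tau_u(y)|$ satisfies

$$\|t-p\|/2-1\le\rho(t)\le\|t-p\|+1\quad\text{for all }t\text{ and all relevant }p. \tag{8}$$

We construct an integer point $p^*$ within distance 8 of every relevant $p$.

Choose $u_1,\dots,u_k\in U$ with the largest absolute determinant. By Cramer's rule, every $u\in U$ is a combination of them with coefficients in $[-1,1]$. The solution $t^0$ of the equations $u_i(t)=\tau_{u_i}(y)$ is affine in $y$ and satisfies $\|t^0-p\|\le2k$.

The integer vectors of norm at most 3 span $\mathbb R^k$. Indeed, for any proper subspace there is a point of norm 2 at distance 2 from it, and a nearest integer point lies outside that subspace. Write $t^0$ in a fixed basis of such vectors and round its coordinates down. This gives an initial integer point $p^*$ with $\|p^*-p\|\le5k$.

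Suppose we know $\|p^*-p\|\le R$ with $R\ge16$. Fix a maximal set $N_R$ of integer points of $RD$ whose mutual distances exceed $R/8$. Comparing volumes gives $|N_R|\le17^k$. Replace $p^*$ by $p^*+v$ for the first $v\in N_R$ that passes the test
$$\rho(p^*+v)\le R/8+1,$$
and leave $p^*$ unchanged if none does. If a relevant $p$ exists, then (8) shows that some $v$ passes, and that the new distance is at most $R/4+4\le R/2$.

Starting from the least power of two that is at least $5k$, we reach the bound 8 after $O(\log 2k)$ rounds. Whether or not a relevant point exists, it follows that

$$F(y)=\max\Big\{Y(y),\ \max_{v\in\mathbb Z^k\cap8D}G(y,p^*+v)\Big\}. \tag{9}$$

*The length.* Let the arguments $y$ have total length $A$. Each round adds to each coordinate of $p^*$ one of at most $17^k+1$ constants, selected by the outcomes of tests. So $p^*$ and all these tests have total length at most $C^kA$.

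Formula (9) contains at most $27^k(\operatorname{vol}D)^2\le(C\log^62n)^k$ subformulas for dimension $n-k$, each with arguments of total length at most $C^kA$. Its remaining part has length at most $(C\log^62n)^kA$. Induction gives the bound $A(C\log^62n)^n$. ∎

Applying Assertion 3 to (7) with a basic optimal $\mathbf d$, and then forming (5), proves the upper bound of Theorem 2. The same assertion covers general programs.

**Corollary:** *Suppose the $q$ inequalities $Aa+Bv\le y_0$ define a bounded set that contains a point with $a\in\mathbb Z^n$. Let $z$ be the maximum of $c^Ta+e^Tv$ over such points. Then there is a nondecreasing superadditive $F:\mathbb R^q\to\mathbb R$ with $F(y_0)=z$ and $F(Aa+Bv)\ge c^Ta+e^Tv$ for all integer $a$ and real $v$, given by a formula of length $q\,2^{O(n\log\log n)}$.*

*Proof:* Put
$$\Phi(y,a)=\max_v\Big(c^Ta+e^Tv-M\max\{0,\max_i(Aa+Bv-y)_i\}\Big).$$
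By boundedness, $\Phi$ is admissible for large $M$. Only finitely many integer $a$ then have $\Phi(y_0,a)>z$, and increasing $M$ creates no new ones. Each of them disappears for large $M$. This follows from linear programming duality if $a$ has a feasible completion $v$, and from a positive lower bound on the violation if it has none.

Take a certificate from Assertion 3. It is nonnegative on $\mathbb R^q_+$, hence nondecreasing. The remaining properties follow from $F\ge\Phi$ and $F(y_0)\le z$. ∎

## 4. AN EXPONENTIAL LOWER BOUND

We need the classical aggregation of equations; see [Bradley, 1971].

**Lemma 3:** *Suppose an integer system $W\mathbf a=\mathbf t$ has an integer combination $\mathbf e^T\mathbf a=e_0$ with $\mathbf e>0$ and $e_0>0$. Then it has an integer combination $\mathbf l^T\mathbf a=L$, with $\mathbf l>0$, that has the same nonnegative integer solutions as the system. Moreover, $\mathbf l/L$ can be taken arbitrarily close to $\mathbf e/e_0$.*

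*Proof:* Let $r(\mathbf a)=\sum_jR^j(W\mathbf a-\mathbf t)_j$. For a large integer $R$, it vanishes at none of the finitely many $\mathbf a\in\mathbb Z^m_+$ with $\mathbf e^T\mathbf a=e_0$ and $W\mathbf a\ne\mathbf t$. On the points of $\mathbb Z^m_+$ with $\mathbf e^T\mathbf a\ne e_0$, the ratio $|r(\mathbf a)|/|\mathbf e^T\mathbf a-e_0|$ is bounded. So the equation $N(\mathbf e^T\mathbf a-e_0)+r(\mathbf a)=0$ works for all large integers $N$. ∎

Comparing total sizes in the primal of (2) also gives the following fact:

$$\text{if }\mathbf l^T\mathbf b=NL\text{ and }\mathbf b/N\text{ is not a convex combination of waste-free patterns, then }z_{LP}>N. \tag{10}$$

The next lemma limits the values that a short formula can produce.

**Lemma 4:** *Let $x_\sigma$ be an affine function of $\sigma\in\{0,1\}^n$. For each expression of length $s$ there are at most $(n+1)s$ real numbers $\theta_j$ such that its value at every $x_\sigma$ has the form $\sum_jk_j\theta_j$, with integers $k_j$ and $\sum_j|k_j|\le(n+1)2^s$. This holds whatever the outcomes of the tests.*

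*Proof:* The variable needs $n+1$ numbers, and a constant needs one. Multiplication by a constant rescales the list. For a sum, a maximum, a minimum or a case distinction, concatenate the two lists. For rounding, use
$$\Big\lfloor\sum_jk_j\theta_j\Big\rfloor=\sum_jk_j\lfloor\theta_j\rfloor+k_0,\qquad k_0\in\mathbb Z,\quad |k_0|\le\sum_j|k_j|.$$
The new list consists of the $\lfloor\theta_j\rfloor$ and the number 1. ∎

**Assertion 4:** *For every $n\ge2$ there is an instance with $9n$ item types on which every superadditive DFF that attains $z_{LP}$ needs a formula of length at least $(2^{n-1}-1)/(n+1)$.*

The instance uses two copies of a system that share their binary variables, as in interpolation arguments [Pudlák, 1997]. Aggregated systems with exponentially many solutions are also used in [Jansen *et al.*, 2025], there to bound the support of integer packings.

*Proof:* Let $M\ge2$ be an integer, to be chosen at the end. Put $M_i=M^{2^{i-1}}$ and $H=M^{2^n}$. Consider the equations
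$$u_i+r_i+H\sigma_i=H,\qquad v_i+s_i-H\sigma_i=0\qquad(1\le i\le n),$$
$$u_1+v_1=1,\qquad u_{i+1}+v_{i+1}=u_i+M_iv_i\qquad(1\le i<n),$$
together with a second copy in variables $u_i',v_i',r_i',s_i'$ and the same $\sigma_i$.

Twice the first equation plus the second, summed over all $i$ and both copies, has positive coefficients. Lemma 3 therefore gives $9n$ sizes and a roll length whose waste-free patterns are the nonnegative integer solutions of the system.

There is exactly one solution $\mathbf a(\sigma)$ for each $\sigma\in\{0,1\}^n$. With $\omega_i=\prod_{j<i}M_j^{\sigma_j}<H$, it has
$$u_i=u_i'=(1-\sigma_i)\omega_i,\qquad v_i=v_i'=\sigma_i\omega_i.$$
Each variable is positive in some solution, so all sizes are at most $L$. Write $\mathbf a(\sigma)=\mathbf a^1(\sigma)+\mathbf a^2(\sigma)$, where $\mathbf a^2$ holds the primed coordinates. The vector $W\mathbf a^1(\sigma)$ is affine in $\sigma$, and hence so is $x_\sigma=\mathbf l^T\mathbf a^1(\sigma)/L$.

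*The demands.* Put
$$\mathbf b^0=2^{-n}\sum_\sigma\mathbf a(\sigma),\qquad \Delta=\sum_\sigma(-1)^{n-|\sigma|}\mathbf a^1(\sigma),\qquad \mathbf b=\mathbf b^0+\varepsilon\Delta.$$
Choose a rational $\varepsilon>0$ so small that $\mathbf b>0$ and every solution of (2) that is optimal for $\mathbf b$ is also optimal for $\mathbf b^0$. This is possible because the feasible set of (2) is a polytope. Scaling $\mathbf b$ to an integer vector does not change the optimal solutions, so we work with $\mathbf b$ itself.

The optimal value for $\mathbf b^0$ is 1. The alternating sum annihilates affine functions, so $\mathbf l^T\Delta=0$. The $v_n$-coordinate of $\Delta$ is $\prod_{j<n}(M_j-1)\ne0$, while its $v_n'$-coordinate is 0. Since all waste-free patterns have $v_n=v_n'$, (10) shows that the optimal value for $\mathbf b$ exceeds 1.

*The forced values.* Let $f$ be a superadditive DFF that attains this value, and put $d_i=f(\ell_i/L)$. Then $\mathbf d^T\mathbf a(\sigma)=1$ for all $\sigma$, and $\mathbf d^T\Delta>0$. Superadditivity gives $f(x_\sigma)\ge\mathbf d^T\mathbf a^1(\sigma)$ and $f(1-x_\sigma)\ge\mathbf d^T\mathbf a^2(\sigma)$. The left sides sum to at most 1, so both are equalities.

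We have $u_i=1+\sum_{j<i}(M_j-1)v_j-v_i$. Thus all unprimed variables are affine in $\sigma$ and $v_1,\dots,v_n$, and there are real numbers $\eta_i$ with
$$f(x_\sigma)=\text{an affine function of }\sigma+\sum_i\eta_iv_i(\sigma).$$
Among the $v_i$, only $v_n$ depends on $\sigma_n$. Hence $\mathbf d^T\Delta=\eta_n\prod_{j<n}(M_j-1)$, and so $\eta_n\neq0$.

Changing $\sigma_n$ from 0 to 1 changes $f(x_\sigma)$ by a constant plus $\eta_nM^j$, where $j=\sum_{i<n}\sigma_i2^{i-1}$. Put $N=2^{n-1}-1$. Subtracting these differences for consecutive $j$ shows that each number
$$\eta_n(M-1)M^j,\qquad 0\le j<N,$$
is a signed sum of four values $f(x_\sigma)$.

*The conclusion.* Suppose $f$ has a formula of length $s$ with $(n+1)s<N$. By Lemma 4, these $N$ numbers are integer combinations of fewer than $N$ reals, with coefficients of absolute value at most $4(n+1)2^N$. The coefficient vectors are linearly dependent. By Cramer's rule they satisfy a nontrivial integer relation whose coefficients are bounded in terms of $n$ alone.

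So $M$ is a root of a nonzero integer polynomial with coefficients bounded in terms of $n$. This is impossible for $M$ large enough. ∎

Taking $n=\lfloor m/9\rfloor$ completes the proof of Theorem 2.

## 5. COMPARISON WITH THE KNOWN FUNCTIONS

Two simpler routes to a formula suggest themselves: composing known functions, and using the knapsack value function. We show that neither gives a length bounded in terms of $m$.

For a parameter $C\ge1$, put $\kappa=\operatorname{frac}(C)$ and $\rho=(\operatorname{frac}(Cx)-\kappa)/(1-\kappa)$. The *standard families* are the family of [Rietz *et al.*, 2011] and the following six. We only need their values on $[0,1/3]$, and $k$ is always a positive integer.

- $f_{BJ,1}=(\lfloor Cx\rfloor+\max\{0,\rho\})/\lfloor C\rfloor$, from [Burdet and Johnson, 1977].
- $f_{CCM,1}=\lfloor Cx\rfloor/\lfloor C\rfloor$, from [Carlier *et al.*, 2007].
- $f_{VB,2}=\max\{0,\lceil kx\rceil-1\}/(k-1)$ with $k\ge2$, after [Vanderbeck, 2000].
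- $f_{FS,1}=x$ if $(k+1)x$ is an integer, and $\lfloor(k+1)x\rfloor/k$ otherwise, from [Fekete and Schepers, 2001].
- $f_{LL,2}=(\lfloor Cx\rfloor+\max\{0,\lceil(k-1)\rho\rceil\}/k)/\lfloor C\rfloor$ with $k\kappa\ge1$, after [Letchford and Lodi, 2002].
- $f_{DG,1}=f_{BJ,1}$ if $(k-1)\rho$ is a nonnegative integer, and $f_{LL,2}$ otherwise, with $k\kappa\ge1$, from [Dash and Günlük, 2006].

Let $\mathcal C_0$ consist of the identity. To obtain $\mathcal C_{t+1}$, add to $\mathcal C_t$ all $g\circ h$ with $g$ standard and $h\in\mathcal C_t$, and close under convex combinations, minima and pointwise limits.

**Assertion 5:** *For every $t\ge1$ there is an instance with six item types such that $z_{LP}>3$, while every function of $\mathcal C_t$ gives a bound of at most 3.*

The geometry is the pyramid of [Cook *et al.*, 1990], in the pure integer version studied in [Conforti *et al.*, 2015].

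*Proof:* A *split* is an open strip $\pi_0<\pi^T\mathbf a<\pi_0+1$ with integer data. The *split closure* of a convex set is the intersection, over all splits, of the convex hull of what remains after removing the split.

*Step 1.* Let $g$ be standard and $x_i\in[0,1/3]$. We claim that $\sum g(x_i)a_i\le1$ holds on the second split closure of $\{\mathbf a\ge0:\sum x_ia_i\le1\}$.

For $f_{BJ,1}$ this is a mixed-integer rounding inequality, which holds on the first closure [Nemhauser and Wolsey, 1990]. At the points $x_i$, this function dominates $f_{CCM,1}$, and it dominates $f_{VB,2}$ when $C$ is slightly below $k$. With $C=\delta/\gamma$ it dominates the function of the Example, because $1-\beta/\gamma\ge\kappa$ unless $(\alpha,\beta)=(1,2)$. In that exceptional case, the function of [Rietz *et al.*, 2011] vanishes on $[0,1/3]$.

For $g=f_{FS,1}$, put $\psi=(k+1)x$, $N=k$ and $g_0=x$. For $g=f_{DG,1}$, put
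$$\psi=Cx/\kappa+(k-1/\kappa)\lfloor C\rfloor f_{BJ,1},\qquad N=k\lfloor C\rfloor,\qquad g_0=f_{BJ,1}.$$
In the latter case, $\psi-k\lfloor Cx\rfloor$ equals $\operatorname{frac}(Cx)/\kappa$ if $\rho<0$, and $1+(k-1)\rho$ otherwise.

In both cases $g\le\lfloor\psi\rfloor/N$, and $g=g_0$ wherever $\psi$ is an integer. Also, $\sum\psi(x_i)a_i\le N+1$ and $\sum g_0(x_i)a_i\le1$ hold on the first closure. If $\sum\lfloor\psi(x_i)\rfloor a_i\le N$, the claimed inequality is immediate. If this sum is at least $N+1$, then $a_i=0$ wherever $\psi(x_i)$ is fractional, and the inequality follows from that for $g_0$. Finally, $f_{LL,2}\le f_{DG,1}$. This proves the claim.

Every DFF maps $[0,1/3]$ into itself. So if all $\ell_i\le L/3$, induction shows that each $f\in\mathcal C_t$ satisfies $\sum f(\ell_i/L)a_i\le1$ on the $2t$-th split closure of $S=\{\mathbf a\ge0:\mathbf l^T\mathbf a\le L\}$.

*Step 2.* With $H=3\cdot16^t$, consider the system in six variables
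$$s_1=H(\xi_1-1)-\eta,\qquad s_2=H(\xi_2-1)-\eta,\qquad s_3=H(4-\xi_1-\xi_2)-\eta.$$
It implies $s_1+s_2+2s_3+4\eta+H\xi_1+H\xi_2=6H$, so Lemma 3 gives sizes $\ell_i\le L/3$. All waste-free patterns have $\eta=0$.

Identify the real solutions of the system with points $(\xi,\eta)\in\mathbb R^3$. Every split restricts to a split of $\mathbb R^3$ or to the empty set. The nonnegative solutions form a pyramid over the triangle with vertices $(1,1),(3,1),(1,3)$. Its apex is $(o,2H/3)$, where $o=(5/3,5/3)$.

We claim that if an iterated closure of $S$ contains $(o,\eta)$ with $\eta\ge2$, then the next one contains $(o,\eta/4)$. The base triangle always survives, so only splits containing $(o,\eta)$ matter.

If such a split involves the third coordinate, it removes an interval of length at most 1 from the vertical segment below $(o,\eta)$, and $(o,\eta/4)$ survives. Otherwise, the three vertices have $\pi$-values of equal parity, and they lie on both sides of the split. One of them therefore has a value at least $\pi_0+2$ or at most $\pi_0-1$. The midpoint of this vertex and $(o,\eta)$ survives. Averaging it with the midpoint of the opposite edge, which is an integer point, gives $(o,\eta/4)$.

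Hence $(o,2)$ lies in the $2t$-th closure. Let $\mathbf b$ be three times this point, that is, $\mathbf b=(5,5,6,2H-6,2H-6,2H-6)$ in the order $(\xi_1,\xi_2,\eta,s_1,s_2,s_3)$. Step 1 shows that every $f\in\mathcal C_t$ gives at most 3, and (10) gives $z_{LP}>3$. ∎

The smallest nondecreasing superadditive function with values at least $d_i$ at the points $\ell_i/L$ and value 0 at 0 is the value function
$$V(x)=\max\{\mathbf d^T\mathbf a:\ \mathbf a\in\mathbb Z^m_+,\ \mathbf l^T\mathbf a\le Lx\}.$$

**Assertion 6:** *Let the two sizes be consecutive Fibonacci numbers $\phi_n,\phi_{n+1}$, and let $L=\phi_n\phi_{n+1}$. For the optimal solution $\mathbf d=\mathbf l/L$, every formula that agrees with $V$ on $[0,1/2)$ has length $\Omega(\log\log L)$.*

*Proof:* For $0<y<L/2$, let $R(y)=y-LV(y/L)$ be the least waste in a roll of length $y$. If $j\ge1$ and $y\ge(2\phi_{j+2}+1)\phi_{n+1}$, a best pattern has at least $\phi_{j+2}$ items of one type. The identity
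$$\phi_i\phi_{n+1}-\phi_{i+1}\phi_n=(-1)^{i+1}\phi_{n-i},$$
with $i=j$ or $i=j+1$, gives an exchange of items that increases its size by a positive amount of at most $\phi_{n-j}$. So $R(y)<\phi_{n-j}$. Taking the largest such $j$, or using $R(y)<\phi_n$ if there is none, yields $R(y)=O(L/y)$.

For $\phi_n\le X<L/2$, at most $(X/\phi_n+1)^2=O(X^2/L)$ patterns have size at most $X$. Hence some $y\in[X/2,X]$ has $R(y)=\Omega(L/X)$. Let $X$ run through a geometric progression with a large constant ratio. This gives $\Omega(\log L)$ points such that, for any two of them, $R$ at their midpoint is smaller than the average of their values.

We finish with a parity argument, as in [Lubin *et al.*, 2022]. For a formula of length $s$, record at each point the outcome of every test, maximum and minimum, and the parity of every rounded value. There are at most $2^s$ records. If two points have the same record, induction shows that every subexpression takes the average of its two values at their midpoint. Thus our points have distinct records, and $2^s=\Omega(\log L)$. ∎

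## 6. CONCLUSIONS

Every basic optimal dual solution of the cutting stock problem extends to a maximal staircase function with a formula whose length depends only on the number of item types. The required length is exponential in the worst case, so these families are not a practical substitute for column generation when $m$ is large.

Two questions remain open. The first is whether the factor $\log\log m$ in Theorem 2 can be removed. The second concerns the lower bound, which uses very long rolls and counts repeated numerical subexpressions separately. We do not know whether it persists when $\log L$ is polynomial in $m$, or when intermediate values may be reused.
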